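# Solving Go after a Given History: Lower Bounds under Positional Superko, Even on One Row

Claude

*Autonomous unpublished manuscript*

## Abstract

Under positional superko (PSK), the winner of a Go position can depend on every earlier board. Solvers make this affordable by sharing proofs between histories. We prove that, in the worst case over legal histories, such sharing achieves very little. Take any sufficiently large rectangular grid, of any shape, and let $L$ be its number of legal boards. There are one board and one komi from which, after a suitable legal history, Go simulates any given bipartite Geography game with up to $L^{1-o(1)}$ arcs. It follows that deciding the winner after a given game record is PSPACE-hard for every fixed number of rows, including one. Some nodes need proof graphs with $2^{L^{1-o(1)}}$ vertices, however subproofs are shared, against a trivial upper bound of $O(L2^L)$. Unless NP = PSPACE, no certificate format that covers all nodes can be checked in time polynomial in $L$. We assume area scoring with play-out and no suicide. The results are asymptotic, and they concern nodes reached by legal but cooperative play, not the empty board.

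## 1 Introduction

Exact game solving relies on meeting a position many times and solving it once. Under the basic ko rule, with endless play counted as a draw, this works for Go. A state is a board with a few extra bits, so a grid with $L$ legal boards can be solved completely in time polynomial in $L$. *Positional superko* (PSK) bans every board that has already appeared. A state then includes a set of boards, and the obvious bound rises to about $2^L$.

Practice suggests that the truth is near the lower figure. Kishimoto and Müller [2004] reuse a stored proof after replaying it on the new path. Kharma and Schintke [2026] replace the replay by a test on a few stored attributes, and their solver Sanko finds the PSK values of many grids with up to 30 points. Two difficulties remain in their work:

- **One row.** Linear grids cost far more per point than the others. One proof on $1\times12$ expands each distinct node about 9,400 times on average.
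- **Certificates.** They leave open how to encode path-dependent proofs so that others can check them.

Both lead to the same question: how much of the history really matters in Go? In arbitrary game graphs it can matter a great deal. The graph of Go is fixed and highly structured, however. One may hope that a better summary of the history always brings the cost back to a polynomial in $L$, at least on narrow grids.

We show that this hope fails on large grids of every shape. Our contributions are:

- **A universality theorem** (Section 3). On every sufficiently large grid, one fixed board simulates any bipartite Geography game with up to $L^{1-o(1)}$ arcs. The history alone selects the game.
- **Hardness on one row** (Section 4.1). With the game record as part of the input, deciding the winner is PSPACE-hard for every fixed number of rows.
- **An unconditional bound on proof size** (Section 4.2). At some nodes every proof graph has $2^{L^{1-o(1)}}$ vertices. Up to the $o(1)$, storing the whole set of earlier boards is optimal in the worst case.
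- **Limits on certificates and algorithms** (Section 4.3). Certificates for all nodes cannot be checked in time polynomial in $L$ unless NP = PSPACE. Under the Exponential Time Hypothesis, no algorithm decides all nodes in time $2^{L^{1-\varepsilon}}$.

Our histories are legal games from the empty grid, but they are not well played. The bounds therefore apply to methods that must handle every node.

## 2 Background

We adopt the rules used by Kharma and Schintke [2026]. The *grid* has $R$ rows, $C\ge R$ columns and $N=RC$ points. A *board* is an arrangement of stones in which every chain has a liberty. The number $L$ of boards satisfies $2^N-1\le L\le 3^N$.

Black starts. In each turn a player either passes, or places a stone and removes the opposing chains left without a liberty. The new stone's chain must then have a liberty, and the new board must not have occurred before. After two passes in a row the board is scored as it stands. A player's area consists of their stones and the empty regions that touch only their stones. The *score* is Black's area minus White's, and Black wins if it exceeds the *komi*, a half-integer.

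A *history* is a legal play from the empty grid, and a *node* is the state of the game after a history. Its *position* consists of the board, the side to move and the pass count. We write $s\to s'$, and speak of a *move*, if placing a stone of either colour turns $s$ into $s'$ and is legal apart from superko. A *path* is a sequence of moves whose colours need not alternate. We use two simple facts, familiar from Tromp and Farnebäck [2006].

- **(F1)** Deleting stones from a board leaves a board, since each remaining chain is unchanged or touches a vacated point. The deleted stones can therefore be put back in any order, without captures.
- **(F2)** A path from the empty grid that repeats no board gives a history. Insert a single pass whenever the wrong player is to move.

A *Geography game* is a bipartite directed graph whose two sides are owned by White and Black, with a token on a start vertex of White. The owner of the current vertex moves the token along an arc to an unvisited vertex, and loses if there is none. Deciding the winner is PSPACE-complete [Schaefer, 1978; Lichtenstein and Sipser, 1980].

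## 3 Universality of the History

Earlier reductions to Go draw an instance on the board. We keep the board fixed and draw the instance in the space of all boards.

**Definition 1.** A board $s^*$ and a komi $k$ are *$M$-universal* if, for every Geography game $G$ with at most $M$ arcs, there is a history $H_G$ ending at $s^*$ after which Black wins at komi $k$ exactly if Black wins $G$.

**Theorem 1 (Universality).** There is an absolute constant $c$ such that every grid with $N\ge c$ points has

1. an $M$-universal pair with $M=L\cdot2^{-cN^{3/4}}$, for which $s^*$, $k$ and $H_G$ can be computed in time polynomial in $L$, and
2. an $N$-universal pair, for which they can be computed in time polynomial in $N$.

In the first part $M=L^{1-O(N^{-1/4})}$, uniformly in the shape of the grid.

The proof turns $G$ into a set $S$ of boards, defined exactly in Appendix A.5. It has one board for each vertex, with $s^*$ for the start, and a path called a *track* for each arc. Each of these boards is *owned* by the player who is to make the next track move. Black leads on all of them but has a large chain in atari, the *hostage*. The set $S$ also contains every Black-owned board with the hostage captured, and White leads on those. The *fence* $F$ is the set of boards outside $S$ that can be reached from $S$ in one move.

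**Lemma 1 (Forced play).** Let a history end with a move onto $s^*$, contain all of $F$, and contain no other board of $S$. Until the hostage is captured, the only legal moves are track moves to unvisited boards and the capture of the hostage on a Black-owned board. Whoever passes on a board they own loses. Black wins exactly if Black wins $G$.

*Proof sketch.* The fence confines play to $S$. White trails, so she must keep moving. Black must keep moving because White otherwise takes the hostage. The last move of a track is made by the player who chose it, and it is illegal exactly if its vertex has been visited. The full proof is in Appendix A.5. ∎

**Lemma 2 (Building the fence).** A history as in Lemma 1 exists.

*Proof sketch.* The history must visit every fence board, repeat nothing and avoid $S$ until its last move. We order $F$ so that consecutive boards differ only in a few places. To get from one to the next, the players write a label into a reserved area, rebuild those places and erase the label. Only nearby parts of the history need different labels, so the reserved area is small. A fence board may have a stray stone inside that very area, so we keep three areas and choose among them by a cyclic rule. The full proof is in Appendix A.6. ∎

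Theorem 1 follows by counting how many vertices fit (Appendix A.7). All but $O(\sqrt C)$ columns hold nearly arbitrary patterns, which serve as the names of the vertices.

## 4 Lower Bounds for Solvers

We use the standard Geography game of a quantified CNF formula, with Black as the existential player.

- Each variable has an entry vertex owned by the player who sets it, two White literal vertices and a Black exit vertex.
- Arcs lead from the entry to both literals, from both literals to the exit, and from the exit to the next entry.
- The last exit leads to a White vertex, which has an arc to a Black vertex for each clause. Each clause has arcs to its literals.
- Arcs whose ends have the same owner are subdivided, and a White start vertex is added if needed.

Visiting a literal makes it false. At the end White chooses a clause. Black can move exactly if it contains a true literal, and then White is stuck. So Black wins exactly if the formula is true. The game has linear size.

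### 4.1 A Single Row

**Theorem 2.** Fix $R\ge1$. Given $C$, a komi and a history on the $R\times C$ grid, it is PSPACE-hard to decide whether Black wins. This holds for histories of length polynomial in $C$.

*Proof.* Let the game of a formula have $a$ arcs. Apply the second part of Theorem 1 with $C=\max(a,R,\lceil c\rceil)$. ∎

### 4.2 Proof Size

A *strategy with $K$ states* starts in a given state and chooses its action from its state, the position and the set of currently legal moves. After each turn of either player it updates its state from the same data and the action taken. These functions may be arbitrary.

A *proof graph* has vertices labelled by positions and may contain cycles. A vertex of the winner names one action and its successor. A vertex of the loser has a successor for each action that is legal when that vertex is reached. Following the graph from the given node must always be legal and must win. A proof graph is thus a winning strategy whose states are its vertices.

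Proofs assembled from stored subproofs, as in Sanko, are of this kind. They may also merge symmetric positions and end in static leaves whose strategies keep $O(N)$ bits. This multiplies the number of states by $2^{O(N)}$, which does not affect the next bound.

**Theorem 3.** On every sufficiently large grid there are a komi and a node won by Black at which every winning strategy has at least $2^{L^{1-O(N^{-1/4})}}$ states. That many states occur at a single position. Conversely, every node has a proof graph with $O(L2^L)$ vertices.

*Proof.* For the upper bound, take one vertex for each position and each set of earlier boards.

For the lower bound, apply the first part of Theorem 1 to the true formula
$$\forall x_1\dots\forall x_n\ \exists y_1\dots\exists y_n\ \bigwedge_{i=1}^n(x_i\vee\neg y_i)\wedge(\neg x_i\vee y_i)$$
with $n=\Omega(M)$. For each $x\in\{0,1\}^n$, let White follow the tracks that select $x$. By Lemma 1 a winning strategy also follows the tracks. Play therefore reaches the entry of $y_1$, in the same position for every $x$.

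Suppose that $x\ne x'$ leave the strategy in the same state there. From then until $y$ is set, White has no choice of track and all boards ahead are unvisited. By Lemma 1 the legal moves are the same in both games, so the strategy sets the same $y$ in both. One of $x$ and $x'$ differs from $y$, and in that game White wins by choosing a false clause. Hence $2^n$ different states occur. ∎

The theorem also limits exact table keys. Suppose a summary of the history is updated turn by turn and, together with the position, determines the winner. Black can then win by always choosing an action after which the summary reports a win. Such a summary therefore needs $L^{1-o(1)}$ bits, while the full set of earlier boards needs $L$.

### 4.3 Certificates and Running Time

A *certificate format* is an algorithm that reads a komi, a history and a certificate. It must accept some certificate exactly if Black wins. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ [Impagliazzo et al., 2001].

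**Theorem 4.** Consider all nodes on the square grids, or on the grids with any fixed number of rows.

1. Unless NP = PSPACE, no certificate format runs in time polynomial in $L$.
2. Under ETH, no algorithm decides the winner in time $2^{O(L^{1-\varepsilon})}$, for any $\varepsilon>0$. Time $2^LL^{O(1)}$ suffices.

*Proof.* From one grid of the family to the next, $L$ grows by a factor of at most $2^{O(\sqrt N)}$. Indeed, cutting a board down to the smaller grid and clearing the points along the cut leaves a board and forgets $O(\sqrt N)$ points.

Given a formula of size $\ell$, take the first grid on which the first part of Theorem 1 applies to its game. Then $L\le\ell^{1+o(1)}$, and the node is computed in time polynomial in $\ell$. A certificate format as in the first claim would put the true quantified formulas in NP. An algorithm as in the second would decide 3-SAT in time $2^{o(\ell)}$. The upper bound is minimax with a table keyed on the position and the set of earlier boards. ∎

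## 5 Discussion

The transfer test of Kharma and Schintke is a sufficient condition for reuse, and it is very effective on the histories that their searches meet. Theorem 3 shows that no refinement of it can give small proofs at all nodes. The obstacle is the size of the smallest proof, so better move ordering does not remove it either. Nor does restricting the grid to one row.

A general guarantee of small proofs must therefore use properties of the histories that actually arise, for example those that the winner permits. The no-capture condition in their static analysis is a property of this kind.

## 6 Related Work

Campbell [1985] identified the graph-history interaction problem. Kishimoto and Müller [2004] and Kharma and Schintke [2026] give sound rules for reusing proofs, and measure their efficiency by experiment. Small grids were solved under basic ko by van der Werf and Winands [2009], and under PSK by Weninger and Hayward [2017] and Randall et al. [2024].

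Go on square grids is PSPACE-hard [Lichtenstein and Sipser, 1980], as are ladders [Crâşmaru and Tromp, 2000] and endgames [Wolfe, 2002]. With basic ko it is EXPTIME-complete [Robson, 1983]. Saffidine et al. [2015] survey these results. The reductions need no history, but they use both dimensions of the grid. Their instances can be solved in time polynomial in $L$, so they do not measure the cost of superko. We know of no earlier hardness result for Go on one row.

The idea that a ban on repetition turns the history into a large memory is due to Robson [1984], who proved EXPSPACE-completeness for other games with such a rule. Tromp and Farnebäck [2006] view Go games as simple paths in the graph of boards. They and Walraet and Tromp [2016] build exponentially long cooperative games by rebuilding parts of the board while other parts keep the boards distinct. Lemma 2 builds on that idea, but has to visit a prescribed set of boards while avoiding an adjacent one. Our routing uses the permutation networks of Beneš [1965].

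## 7 Conclusion

On every large grid, the superko history can select a Geography game with $L^{1-o(1)}$ arcs without any change to the current board. This makes Go after a given history PSPACE-hard on one row. It also determines the worst-case size of proof graphs as $2^{L^{1\pm o(1)}}$.

*Limitations.* We prove nothing about the value or the proof size of the empty grid, which may still have small certificates. We also do not treat boards given without a history. The komi is chosen by the construction, as a function of the grid. The constants are not optimized, and the construction needs millions of columns.

## A Proofs

### A.1 Setting

Throughout, $N$ is sufficiently large, and hence so is $C\ge\sqrt N$. Put $b=\lceil\sqrt C\rceil$ and $t=600$. Note that $Rb\ge\sqrt N$.

A *separator* consists of three consecutive columns: all Black, empty, all Black. A range of columns is *framed* at one end if its five outermost columns there are empty, except for a Black *anchor* stone at the top of the second. These five columns form the *frame* and are counted from the outside.

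An *alphabet* $\Sigma$ is a set of $q\ge N^2$ fillings of an $R\times b$ block, called *letters*, such that:

- each letter is legal between two separators, is framed at both ends, and has the sixth column from each end empty;
- all letters have the same number of Black stones, the same number of White stones, and the same score between two separators.

We identify $\Sigma$ with $\mathbb Z_q$. Fix an alphabet and a number $m\ge2$ for which the layout of Table 1 fits. Then $m\le\sqrt C$.

| Blocks, from left to right | Width of each | Content in $s^*$ |
|---|---|---|
| first block | $b$ | letter 0 |
| three *zones* of $t+2$ blocks | $b$ | letter 0 |
| three *registers* of four blocks | $b$ | letter 0 |
| $m$ *data* blocks | $b$ | letter 0 |
| five Black and five White *gates* | $3b$ | closed (A.4) |
| hostage block | $8b+5$ | see A.5 |
| last block | the rest, at least 1 | empty |

*Table 1: The layout. One separator stands between any two consecutive blocks.*

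A *cell* is a block together with the separator on its right, if there is one. On every board of $S$, the separators will be intact and no Black stone of a block will touch one. A move in a block then captures only inside that block, because separators have their own liberties. A move in a separator captures only stones of that separator. So **a move from a board of $S$ changes exactly one cell**. The score is also a sum over blocks and separators.

**Normal form.** We may assume that each vertex of $G$ meets at most three arcs. Replace a vertex $v$ of degree $r\ge1$ by a directed path $v_1,v_1',v_2,\dots,v_{r-1}',v_r$. The $v_i$ belong to the owner of $v$ and the $v_i'$ to the opponent. Attach one arc of $v$ to each $v_i$, the incoming arcs first, and start at the beginning of the start vertex's path.

On a first visit the owner of $v$ can reach any outgoing arc. An opponent who re-enters the path must do so before the earlier entry point $v_i$, and is then stuck at $v_{i-1}'$. So the winner is unchanged. Finally delete the vertices that cannot be reached from the start. A game with $M$ arcs now has at most $4M+1$ vertices.

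### A.2 Rewriting Part of a Board

A *window* is a range of at least ten columns, other than the whole grid, each of whose ends either lies at the edge of the grid or is framed and adjacent to a separator. Only ends of the second kind count as its frames. A path is *direct* if it repeats no board and no move leads from one of its boards to a later one other than the next.

**Lemma 3 (Rewriting).** Let two different boards $s,s'$ agree outside a range $W$ that is a window in both. There is a direct path from $s$ to $s'$ that changes only $W$ and has at most $2|W|$ Black moves and $O(|W|^2)$ moves in all. It never has a Black stone in the first column of a frame.

*Proof.* The players proceed in four phases.

*Dams.* White fills the fifth column of each frame. These *dams* have liberties in the fourth column. Let $I$ be the part of $W$ outside its frames.

*Flooding.* Let $K$ be the chain containing one dam. While $I\not\subseteq K$, take a point $p\in I\setminus K$ adjacent to $K$. If $p$ is empty, White plays there. Otherwise $p$ lies in a Black chain $B$, whose stones and liberties are in $I$.

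In that case, repeatedly take a liberty $y$ of $B$ and let White play $y$ unless this is suicide. If it is suicide, it does not capture $B$. Then $B$ has another liberty, and we let Black play $y$. Each Black move enlarges $B$ and cannot capture a dam. Each White move captures $B$ or reduces its liberties, since other captured chains do not touch $B$. So $B$ is eventually captured. White then fills its points outward from $p$, and they join $K$.

No stone of $K$ is removed in this phase. Hence the phase ends, and Black plays at most once on each point of $I$.

*Clearing.* In each frame White fills the empty points of the third, second and first columns, in this order and each from the bottom up. The last stone captures the anchor. Every earlier one belongs to a chain with a liberty in the fourth column.

Now $W$ contains no Black stone. White fills all its empty points except one anchor point $z$. This is legal because $W$ is connected, contains an empty point and contains no Black stone. Black then plays $z$ and captures every White stone in $W$.

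*Building.* The board $s'$ has a Black stone on $z$, so its other stones in $W$ can be added by (F1).

This walk has at most $2|W|$ Black moves. Remove cycles and take shortcuts until it is direct. A shortcut by Black increases the number of Black stones, so the part it replaces contained a Black move. The bound $2|W|$ is therefore preserved. At most $|W|$ White moves can occur in a row, which bounds the length. ∎

For letters $\alpha\ne\beta$, let $P(\alpha,\beta)$ be this path in a block between two separators.

**Lemma 4 (Letters).**

- (a) No move turns a letter into a letter.
- (b) No filling strictly inside $P(\alpha,\beta)$ is a letter.
- (c) No move leads from $\beta$ to a filling on $P(\alpha,\beta)$.

*Proof.* A move increases the number of the mover's stones, which gives (a). Every filling strictly inside the path contains a dam stone or is a proper subset of $\beta$, which gives (b).

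For (c), a move from $\beta$ yields neither $\alpha$, nor a subset of $\beta$, nor a filling with two dam stones. The only remaining filling is $\alpha$ plus the first dam stone. Adding that stone to $\beta$ captures nothing, because its neighbours are empty. So this case would need $\alpha=\beta$. ∎

### A.3 Routing the Arcs

A *word* assigns letters to the register and data blocks. The *distance* of two words is the number of blocks in which they differ.

**Lemma 5 (Routing).** Let $G$ be in normal form with at most $q^{m-1}$ vertices. One can assign distinct words $w(v)$ to the vertices, with the zero word at the start, and to each arc $(u,v)$ a sequence of at least four distinct words from $w(u)$ to $w(v)$. The sequences share only their ends, and two of the words used are at distance one exactly if they are consecutive in a sequence.

*Proof.* Choose distinct $x(v)\in\mathbb Z_q^m$ with coordinate sum zero, and $x=0$ at the start. They have pairwise distance at least two. Let $w(v)$ have data $x(v)$ and zero registers.

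By König's theorem, the edges of a bipartite multigraph of maximum degree $\Delta$ split into $\Delta$ matchings. So the arcs split into three matchings, and we give each matching its own register. On a matching, the map $x(u)\mapsto x(v)$ extends to a permutation $\pi$ of $\Sigma^m$.

Every such $\pi$ is a product of $2m-1$ permutations, each changing at most one coordinate of any element [Beneš, 1965]. To see this, join the last $m-1$ coordinates of each $x$ to those of $\pi(x)$. This gives a $q$-regular bipartite multigraph, which splits into $q$ perfect matchings. First overwrite the first coordinate of $x$ with the number of its matching. Then permute the other coordinates by induction, and finally set the first coordinate.

Each arc thus gets a *route* through at most $2m$ elements of $\Sigma^m$, and each element lies on at most $2m$ routes of one matching. Replace each route by a shortest route within its own elements. A route comes within distance one of at most $2m\cdot mq\cdot2m<(q-1)^2$ routes of its matching. We can therefore greedily choose labels $(\lambda,\mu,\lambda,\mu)$ with $\lambda,\mu\ne0$ so that any two such routes have different labels.

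The sequence of an arc writes its label into its register from left to right, follows its route, and erases the label from left to right. Call a word strictly inside it *writing*, *travelling* or *erasing* according as only the first, both, or only the last of the two end letters of the register are nonzero.

Such words of different matchings differ in two registers. For different arcs of one matching the distance is also at least two:

- Two writing words, or two erasing words, carry the data of different vertices.
- A writing and an erasing word differ in both end letters.
- Two travelling words have different labels, or data at distance at least two.
- A travelling word differs from a writing or erasing word in an end letter. If nothing else differed, the routes would meet and the labels would agree.

Within one arc only consecutive words are at distance one, because the route is shortest and the label has no zero. Finally, a word at distance one from $w(v)$ has data $x(v)$ and one nonzero register letter. It is then next to $w(v)$ in its sequence. ∎

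A pair of consecutive words is a *step*. No three of the words used are pairwise at distance one. So if a step changes block $j$, **no third word used agrees with its two ends outside block $j$**.

### A.4 Gates and Tracks

Gates fix who makes the first and last move of a step, and they give White a move before each move of Black. A gate has $d=3b$ columns. Let $z$ and $z'$ be the top points of columns 2 and 3.

A *Black gate* runs through the following cycle (Figure 1).

1. It starts *closed*, with only a Black stone on $z$. Black plays $z'$.
2. White fills the empty points of columns $d-1,\dots,1$, each from the bottom up. Her last stone captures the Black chain.
3. White fills $z'$, and then column $d$.
4. Black plays $z$, captures all White stones and closes the gate.

White's moves form her *run*, which ends with $3Rb-1$ stones. Each of them makes the capture or belongs to a chain with a liberty in column $d$ or at $z$.

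```
. X . . . . .   closed
. X X . . . .   Black plays z'
. X X O O O .   three White moves
O . . O O O .   White captures
O . O O O O O   two White moves
. X . . . . .   Black captures; closed
```
*Figure 1: A Black gate on one row, shortened to seven columns. X is Black and O is White.*

A *White gate* has the same cycle without Black's move on $z'$, which White instead fills with the rest of its column. It counts as closed just after White's first move. So a round from closed to closed begins and ends with a move of the gate's colour.

**Lemma 6 (Gates).** A move between two states of a gate leads either to the next state, or from a state of the run to an earlier state of the run with at least two White stones.

*Proof.* For each $i\ge1$ at most one state has $i$ White stones. A White move adds one White stone and cannot supply a Black stone on $z'$, so it leads to the next state.

A Black move must be played on $z$ or $z'$. Unless it opens a Black gate, it comes after White's capture. If column $d$ is full, it is the next move of the cycle. Otherwise the White chain on columns $4,\dots,d-1$ keeps a liberty and survives. The result is then another state with at least two White stones and no more than before, so it is earlier. ∎

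Assign a gate to every step. The first and last steps of an arc that leaves a Black vertex get Black gates, and all other steps get White gates. Steps that share a word get different gates. This is possible because a step meets at most four others.

We regard a word as a board, with everything else as in $s^*$. A step that changes a block from $\alpha$ to $\beta$ is played as follows.

1. Advance its gate until the gate holds three White stones.
2. Play $P(\alpha,\beta)$, advancing the gate by one move before each Black move.
3. Finish the gate's round.

Since $3+2Rb<3Rb-1$, part of White's run is left for the last stage.

The steps of an arc form its *track*. A track begins and ends with a move of the owner of the arc's tail, and it has no two consecutive Black moves. Let $S_0$ consist of the vertex words and all boards on tracks. A board of $S_0$ is *inner* if one of its gates is not closed.

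**Lemma 7 (Tracks).** Each inner board lies on exactly one step. A move between two boards of $S_0$ is a track move, or leads from an inner board to an earlier inner board of the same step.

*Proof.* If an inner board has a non-letter in a register or data block, its other blocks determine the step, by the remark after Lemma 5. Otherwise it spells an end of its step, by Lemma 4(b). The open gate then identifies the step among those at that word.

A move within $S_0$ changes either one register or data block, or one gate.

*A block changes.* By Lemma 4(a), one of the two boards has a non-letter there and so is inner to some step. The other board has the same gate open and agrees with it in all other blocks. It has a non-letter in the same block or spells an end of that step. In both cases it is inner to the same step. As $P(\alpha,\beta)$ is direct, the move leads backward or to the next board.

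*A gate changes.* One of the boards has this gate open and is inner to some step. The other has the same register and data blocks and no other open gate, so it lies on the same step, possibly as an end. By Lemma 6 the move goes back between two open states, or advances the gate by one state. The first open state occurs only with $\alpha$ and the last only with $\beta$. In between, the gate and the block both progress monotonically. So an advancing move is a track move. ∎

### A.5 Proof of Lemma 1

The hostage block consists of an empty column, a White column, $h=8b+1$ Black columns, a White column and an empty column. The top point of the last Black column is left empty, and it is the only liberty of the Black chain. White's capture lowers the score by $2Rh-1\ge16Rb+1$.

All words have the same score $\sigma$. A board of $S_0$ differs from a word in at most one block of width $b$ and one gate. Its score is therefore within $2Rb+6Rb=8Rb$ of $\sigma$. Set
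$$k=\sigma-8Rb-\tfrac12 .$$

A vertex word is owned by the owner of its vertex. Any other board of $S_0$ is owned by the player who makes the next track move. Since $G$ is bipartite and tracks have no consecutive Black moves, every track move onto a Black-owned board is White's.

Let $S_1$ consist of the Black-owned boards with the hostage captured, and let $S=S_0\cup S_1$. The score exceeds $k$ on $S_0$ and is at most $\sigma-8Rb-1<k$ on $S_1$. Neither $s^*$ nor $k$ depends on $G$.

*Legal moves.* The history contains $F$, so play stays in $S$. A single move cannot restore the hostage, so White wins once play enters $S_1$. A move changes one cell, so the only way into $S_1$ is the capture on a Black-owned board.

By induction, play inside $S_0$ follows the tracks. Indeed, each step is entered at its first word, so the backward moves of Lemma 7 repeat a board. Conversely, a track move is legal unless its result is $s^*$ or has occurred since.

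*Passing.* On a White-owned board Black can only pass, and White gets a turn before the game can end. If she passes, the game ends there and she loses. This includes $s^*$, whoever is to move.

A Black-owned board is reached with Black to move and no pass pending. If he passes, White captures the hostage and wins.

*Outcome.* The players therefore follow the tracks and have a choice only at vertex words. Each vertex word occurs at most once, so all boards strictly inside a chosen track are new. The last move of the track belongs to the player who chose it, and it is legal exactly if the head of the arc is unvisited. Choosing an arc to a visited vertex thus loses, as does having no arc. This is the game $G$. ∎

### A.6 Proof of Lemma 2

Number the zones modulo 3. The middle $t$ blocks of zone $i$ form *pad* $i$. A pad is *at rest* if all its blocks hold the letter 0.

**Targets.** Track moves and captures of the hostage connect $S$ when directions are ignored. The vertices of a finite connected graph can be listed, ending at any given vertex, so that consecutive ones are at distance at most three [Sekanina, 1960]. Such a list is found in polynomial time from a spanning tree. List $S$ in this way, ending at $s^*$.

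For $s\in S$, obtain $s^0,\dots,s^3$ by adding a White stone at the top of the fourth or fifth column from either end of the first block. That block is constant on $S$, so these boards lie in $F$ and are all distinct.

Assign every other $f\in F$ to one $s\in S$ with $s\to f$. Give $f$ class $j+1$ if this move changes a cell of zone $j$, and class 0 if it changes no zone. Replace each $s$ in the list by
$$s^0,\ \text{its boards of class }0,\ s^1,\ \text{its boards of class }1,\ s^2,\ \text{its boards of class }2,\ s^3,$$
and append $s^*$. The entries are the *targets*. They are the boards of $F$, once each, followed by $s^*$.

Consecutive targets differ in at most five cells. Give a consecutive pair the *index* $i$ if it lies between some $s^i$ and $s^{i+1}$, and the index 0 otherwise. In both boards of a pair of index $i$, zones $i$ and $i+1$ are exactly as in $s^*$.

**Legs.** We join a pair $f,f'$ of index $i$ by a *leg*, which uses a label of $t$ nonzero letters.

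1. *Write* the label into pad $i$ from left to right, using the paths $P(0,\cdot)$.
2. *Travel* by changing the rest of the board from $f$ to $f'$.
3. *Erase* the label from left to right, using the paths $P(\cdot,0)$.

For the travel, let $J$ be the set of cells in which $f$ and $f'$ differ, or in which $f$ has a damaged separator or a block that is not framed at both ends. Cells of the second kind are among the ten gates, the hostage block, the last block, one block being rewritten, and the cell changed by the move from $S$. So $|J|\le19$, and $J$ avoids zones $i$ and $i+1$.

Add all neighbouring cells to $J$. The resulting set has at most 57 cells and avoids pads $i$ and $i+1$. Each of its maximal runs begins and ends at the edge of the grid or with a cell outside $J$, and the cells next to a run are outside $J$ too. So the columns from the first to the last block of a run form a window in both boards. These windows contain all differences. Rewrite them one after another by Lemma 3, and remove any cycles.

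**Labels.** On $S$ each cell takes $O(q^2N^2)$ fillings, and each filling allows at most $2N$ moves. As $N^2\le q$, each cell takes at most $q^4$ fillings among the targets. Hence at most $(Nq^4)^{114}\le q^{570}$ targets differ from a given target in at most 114 cells.

There are $(q-1)^t>q^{570}+1$ labels. Reserve one label $\lambda^*$. Assign the others greedily so that two legs have different labels whenever their first targets differ in at most 114 cells.

**Opening.** Take the first target with $\lambda^*$ in pad 0. Build this board from the empty grid by (F1), beginning with the stones in the blocks of pad 0. Then erase $\lambda^*$. We treat this erasure as the last stage of a leg of index 0.

The opening and the legs form a path through all targets. It remains to show that its other boards are distinct and lie outside $S\cup F$.

*Legs of different index.* A board strictly inside a leg of index $i$ has pad $i+1$ at rest and pad $i$ not at rest. Of two different indices modulo 3, one is the successor of the other. So such legs share no board strictly inside them.

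*Legs of the same index.* The pad reveals the stage. In the travel all its blocks hold nonzero letters. Strictly inside the writing, its first block is not 0 and its last is not a nonzero letter. Strictly inside the erasing, its last block is not 0 and its first is not a nonzero letter. At most one block of the pad is a non-letter, so these cases exclude each other.

Resetting the pad of a writing board gives the first target of its leg, and resetting that of an erasing board gives the last. Either identifies the leg. If two travels shared a board, their labels would be equal and their first targets would differ in at most $2\cdot57$ cells, which we excluded. No stage repeats a board within itself.

*Legs against $S\cup F$.* A board $g$ strictly inside a leg has a pad that is not at rest, so $g\notin S$. Suppose $s\to g$ with $s\in S$. Then $g$ differs from $s$ only in one block of the leg's pad. So $g$ is a writing or erasing board whose target is $s$.

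The only target in $S$ is the final one, $s^*$. Hence $g$ lies on the path $P(\cdot,0)$ that erases the last block of the last leg. Then $s^*\to g$ contradicts Lemma 4(c).

*The building stage.* Its boards are distinct, because their stone counts increase. While the blocks of pad 0 are incomplete, no pad is at rest, whereas every board of $S$, of $F$ or of a leg has a pad at rest.

For the remainder of the building stage, pad 0 shows $\lambda^*$. No later board and no board of $S$ does so. Legs of index 0 between targets carry other labels. Boards of the other legs, and those of $S\cup F$, have at most $58<t$ blocks of pad 0 different from 0.

By (F2) the path gives the required history. ∎

### A.7 Proof of Theorem 1

Lemmas 1 and 2 show that $(s^*,k)$ is $M$-universal whenever $4M+1\le q^{m-1}$. Every part of the construction takes time polynomial in $q^m$. It remains to choose $\Sigma$ and $m$.

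*Second part.* Take $m=2$. Let $\Sigma$ consist of the fillings with the two anchors, exactly five Black stones in the middle $b-12$ columns, and no other stones. They all have score $Rb$. Since $Rb\ge\sqrt N$, we have
$$4N+1\le N^2\le q=\binom{R(b-12)}5\le N^5 .$$
The layout needs only $O(b)$ columns, so it fits.

*First part.* Take $m$ as large as the layout allows. Then $C-m(b+3)=O(b)$, and so $C-m(b-12)=O(\sqrt C)$.

Let $Q$ be the number of legal fillings of a block that are framed at both ends and have empty sixth columns. Copying any $b-12$ consecutive columns of a board into the middle gives such a filling, because each chain keeps a liberty or touches a sixth column. Hence
$$L\le Q^m\,3^{R(C-m(b-12))}.$$

Group these fillings by their two stone counts and their score, and let $\Sigma$ be the largest group. There are at most $N^4$ groups, so $q\ge Q/N^4$. Fillings without White stones show that $Q\ge2^{R(b-12)}$, so $q\ge N^2$. Using $q\le3^{Rb}$, we get
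$$q^{m-1}\ \ge\ Q^mN^{-4m}\,3^{-Rb}\ \ge\ L\cdot2^{-O(R\sqrt C+\sqrt C\log N)}.$$

Both terms in the exponent are $O(N^{3/4})$, because $\sqrt N\le C\le N$. So $4M+1\le q^{m-1}$ holds for $M=L\cdot2^{-cN^{3/4}}$ with a suitable constant $c$. Finally, $q^m\le3^N\le L^2$, and $\Sigma$ can be found by enumeration. The whole computation therefore takes time polynomial in $L$. ∎
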